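# WHEN DOES THE DIFFERENTIALLY PRIVATE GRAPHICAL LASSO EXIST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariance perturbation makes sparse inverse covariance estimation private by running the graphical lasso on a noisy covariance matrix. With Gaussian or Laplacian noise this matrix can be indefinite, and a solution exists only when the penalty exceeds a random critical value. We determine that value in two regimes. When the noise dominates the variances, we find its limit law for every dataset. The law is Gumbel for Gaussian noise and $\exp(-\frac12e^{-x}-\frac89e^{-2x})$ for Laplacian noise. When the variances lie polynomially between the entries of the noise and its spectral norm, we find the critical value through its constant term, for every well-conditioned sparse precision matrix. The constant solves a concave variational problem. For stationary models it depends only on $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^{1/2}$.

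***Index Terms***— differential privacy, graphical lasso, random semidefinite programs

## 1. INTRODUCTION

A convenient route to differential privacy [10] is to add noise to a sufficient statistic and pass the result to an ordinary estimator. Privacy then follows by post-processing, but the noisy statistic may fall outside the set on which the estimator is defined.

Wang, Huai and Xu [21] took this route for sparse inverse covariance estimation. Their error bounds for Laplacian and Gaussian noise contain the spectral norm of the private solution, so they presuppose that there is one. We ask when this is true.

**Definition 1.** Let $S=\frac1n\sum_ix_ix_i^T$ with $x_i\in\mathbb R^d$. Let $N=\sigma\Xi$ be symmetric and independent of $S$, where the entries $\xi_{ij}$, $i\le j$, of $\Xi$ are i.i.d. They are either standard Gaussian or Laplacian with density $\frac12e^{-|x|}$. Covariance perturbation returns the solution of

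$$\min_{\Theta\succ0}\ -\log\det\Theta+\langle A,\Theta\rangle+\rho\|\Theta\|_1 \tag{1}$$

for $A=S+N$. The *critical penalty* $\rho_c(A)$ is the infimum of the $\rho>0$ for which (1) has a solution.

In [21] the records lie in the unit ball. The scale is $\sigma=\sqrt{2\ln(1.25/\delta)}/(n\epsilon)$ for Gaussian noise and $\sigma=2d/(n\epsilon)$ for Laplacian noise. Our results hold for any calibration and are organized by the signal level $s=\operatorname{tr}S/(d\sigma)$.

We first show that for small $s$, existence is decided by principal submatrices of order one or two, and we derive the limit law of $\rho_c$ (Theorem 1). For $\epsilon\le1$ and $\delta\le1/d$, this covers the setting $n\ll d$ of [21].

We then treat $d^c\le s\le d^{1/2-c}$, where the obstruction is spread over the whole matrix. For trace of order one, this roughly means $d\ll n\epsilon\ll d^{3/2}$ with Gaussian noise and $d^2\ll n\epsilon\ll d^{5/2}$ with Laplacian noise. Our main result (Theorem 2) gives the exact dependence of $\rho_c$ on the covariance matrix there. Finally, we return to the experiments of [21].

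## 2. RELATED WORKS

It is known that indefinite input can make (1) unbounded. Loh and Wainwright [17] and Fan et al. [11] add a side constraint. Another remedy is projection onto the positive semidefinite cone in the maximum norm [8, 11], and $\rho_c$ is the distance moved by that projection. Later work on privacy [19] takes a penalty that dominates the entrywise noise. The condition $\rho>\|N\|_\infty$ does guarantee existence, but we will see that it overshoots by a factor of at least $\sqrt2$ for Gaussian noise and $2$ for Laplacian noise. We know of no earlier determination of the threshold.

When $S$ is a multiple of the identity, our question concerns the value of the sparse PCA relaxation [7] on pure noise. Results in this direction [9, 15] give orders of magnitude, and our soft thresholding of the noise comes from that literature.

Sharp constants are known for a related program, the Lovász theta function. See [3, 4] for sparse random graphs and the recent work of Potechin and Xu [18] for dense ones. We borrow from [3, 4] the idea of using a positive function of a sparse matrix as a certificate. Those random graph models are exchangeable, whereas our certificate has to fit a given covariance matrix. We build it by prescribing the solution of a matrix Dyson equation [13], and analyze it with [1, 5, 16]. The reduction to small heavy clusters in Section 4 is in the spirit of [12].

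## 3. PRELIMINARIES

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_2$ is spectral, and $\circ$ is the entrywise product. We put $L=\log d$. Limits are taken as $d\to\infty$, and w.h.p. means with probability tending to one. Constants $C$ do not depend on $d$. We write $\zeta\prec y$ for a scalar $\zeta$ if, for all fixed $a,b>0$, $\Pr(|\zeta|>d^ay)\le d^{-b}$ for large $d$, uniformly in any indices.

The first lemma is a form of the usual duality [2].

**Lemma 1.** For symmetric $A$, $\rho_c(A)=\min_{W\succeq0}\|W-A\|_\infty$. Moreover:

(a) For $\rho>0$, (1) has a solution if $\rho>\rho_c(A)$ and is unbounded below otherwise.

(b) $\langle A,X\rangle+\rho_c(A)\|X\|_1\ge0$ for all $X\succeq0$.

(c) $\rho_c$ is 1-Lipschitz in $\|\cdot\|_\infty$, and $\rho_c(A+A')\le\rho_c(A)$ for $A'\succeq0$.

*Proof.* Call the minimum $r$. Then (b) and (c) hold with $r$ in place of $\rho_c$. For $\rho>r$, the objective is at least $-\log\det\Theta+(\rho-r)\|\Theta\|_1$, so its minimum is attained. For $0<\rho\le r$, separation gives $X\succeq0$ with $\|X\|_1=1$ and $\langle A,X\rangle=-r$. The objective then tends to $-\infty$ along $I+tX$. □

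**Lemma 2** ([1, 5, 13, 16]). Let $X$ be real symmetric with independent centered entries on and above the diagonal. Suppose $\mathbb EX_{ij}^2\le C/d$ and $|X_{ij}|\le d^{-c'}$ for a fixed $c'>0$. Put $\Psi(A)=\mathbb E[XAX]$.

(a) For deterministic $Y\succ0$, w.h.p. $X\preceq Y+\Psi(Y^{-1})+o(1)I$.

(b) Let $M$ be deterministic and complex symmetric with $\operatorname{Im}M\succ0$, and let $H=M^{-1}+\Psi(M)$. If $\operatorname{Im}H\preceq-\lambda I$ for a fixed $\lambda>0$, then $\|\mathbb E(H-X)^{-1}-M\|_2\to0$.

For the associated free semicircular model, (a) is Lehner's formula [16], and (b) is the uniqueness of the solution of the Dyson equation [13]. The comparison theorems for spectra and expected resolvents in [1, 5] transfer both statements to $X$. In (b), one first conjugates by $(-\operatorname{Im}H)^{-1/2}$ to make the imaginary part scalar.

**Lemma 3.** (a) ([20]) Let $A_e$ be independent centered real symmetric matrices of order at most $d$, with $\|A_e\|_2\le b$ and $\|\sum\mathbb EA_e^2\|_2\le V$. Then $\Pr(\|\sum A_e\|_2>C(\sqrt{Vt}+bt))\le2de^{-t}$.

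(b) ([14]) Let $f$ be a multilinear quadratic polynomial with nonnegative coefficients in at most $d^2$ independent Bernoulli variables. If its first and second partial derivatives have expectation $O(1)$, then $f\prec1+\mathbb Ef$.

(c) ([6]) Let $f$ be a function of at most $d^2$ independent variables $X_e$. Let $f_e$ not depend on $X_e$, with $|f-f_e|\le d^C$, and let $\mathbb E_e$ integrate over $X_e$ alone. Suppose that $f-f_e\prec y$ and $\sum_e\mathbb E_e|f-f_e|^2\prec y^2$ for a deterministic $y\ge1/d$. Then $f-\mathbb Ef\prec y$.

For (c), apply the Burkholder–Rosenthal and dual Doob inequalities to the Doob martingale of $f$. They bound $\mathbb E|f-\mathbb Ef|^q$ by $C_q\big[\mathbb E(\sum_e\mathbb E_e|f-f_e|^2)^{q/2}+\sum_e\mathbb E|f-f_e|^q\big]$, and we take $q$ large.

## 4. LOCAL OBSTRUCTIONS

In this section the dataset is arbitrary. The threshold is set by an extreme diagonal entry of the noise or, in the Laplacian case only, possibly by an extreme off-diagonal one.

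**Theorem 1** (Limit laws). Let $S\succeq0$ be deterministic and fix $x\in\mathbb R$.

(a) For Gaussian noise, define $t_d\sim\sqrt{2\log d}$ by $\Pr(\xi_{11}>t_d)=1/d$. If $s=o(1/\sqrt{\log d})$, then
$$\Pr\big(\rho_c(S+N)\le\sigma(t_d+x/t_d)\big)\to\exp(-e^{-x}).$$

(b) For Laplacian noise, if $s=o(1)$, then
$$\Pr\big(\rho_c(S+N)\le\sigma(\log d+x)\big)\to\exp\big(-\tfrac12e^{-x}-\tfrac89e^{-2x}\big).$$

*Proof.* Take $\sigma=1$ and let $\rho$ be the displayed level. In case (a), put $\rho_{\rm loc}=\max_i(-\xi_{ii})$. In case (b), put
$$\rho_{\rm loc}=\max\Big\{\max_i(-\xi_{ii}),\ \max_{i<j}\tfrac14(2|\xi_{ij}|-\xi_{ii}-\xi_{jj})\Big\}.$$

Apply Lemma 1(b) to $e_ie_i^T$ or $(e_i\pm e_j)(e_i\pm e_j)^T$ at the maximizing indices. These indices are uniformly distributed, so the contribution of $S$ has expectation $O(s)$. With Lemma 1(c), this gives
$$\rho_{\rm loc}-O_P(s)\le\rho_c(S+\Xi)\le\rho_c(\Xi).$$

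The variable $\rho_{\rm loc}$ has the claimed law. This is classical in case (a). In case (b), $\Pr(\min_i\xi_{ii}\ge-\rho)\to\exp(-\frac12e^{-x})$. Given such a diagonal, no pair exceeds $\rho$ with probability $\prod_{i<j}(1-e^{-2\rho-(\xi_{ii}+\xi_{jj})/2})$. Since $\mathbb Ee^{-\xi_{11}/2}=4/3$, the law of large numbers gives the limit $\exp(-\frac89e^{-2x})$.

It remains to show that $\Pr(\rho_{\rm loc}\le\rho<\rho_c(\Xi))\to0$. For $i\ne j$ let $r_{ij}=(|\xi_{ij}|-\rho)_+$, and call $ij$ an edge if $r_{ij}>0$. Each pair is an edge with probability $O(1/d)$. Define
$$W_{ii}=\rho+\xi_{ii},\qquad W_{ij}=\operatorname{sign}(\xi_{ij})\,r_{ij}.$$
Then $\|W-\Xi\|_\infty\le\rho$, so it suffices to show $W\succeq0$. We use the following test.

**Lemma 4.** Let $\mathcal H\subset[d]$, and suppose each vertex outside $\mathcal H$ has at most one neighbor in $\mathcal H$. Put
$$m_j=W_{jj}-\sum_{l\notin\mathcal H\cup\{j\}}r_{jl}\quad(j\notin\mathcal H),\qquad Q_i=\sum_{j\notin\mathcal H}r_{ij}^2/m_j\quad(i\in\mathcal H).$$
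If all $m_j>0$ and $W_{\mathcal H\mathcal H}\succeq\operatorname{diag}(Q_i)$, then $W\succeq0$.

Indeed, the block outside $\mathcal H$ dominates $\operatorname{diag}(m_j)$ by diagonal dominance, and the claim follows by taking a Schur complement.

*Gaussian noise.* Given $r_{ij}>0$, the variable $\rho r_{ij}$ is stochastically smaller than a standard exponential. Hence $T_i=\sum_{j\ne i}r_{ij}$ satisfies $\mathbb Ee^{0.99\rho T_i}=O(1)$. Let $\mathcal H=\{i:\xi_{ii}<-0.9\rho\}$, so that $\Pr(i\in\mathcal H)\le d^{-0.8}$. The following four statements hold w.h.p.

1. No two vertices of $\mathcal H$ are within distance two. The expected number of such pairs is $O(d^{-0.6})$.
2. All $m_j$ are positive. For a given $j$, the failure probability is at most $C\,\mathbb E[e^{-0.99\rho(\rho+\xi_{jj})};\xi_{jj}\ge-0.9\rho]\le Ce^{-0.504\rho^2}=o(1/d)$.
3. Every neighbor $j$ of $\mathcal H$ has $m_j\ge\rho/2$. By a Chernoff bound with parameter $\rho/2$, the expected number of exceptions is $O(d^{0.2}e^{-\rho^2/8})=o(1)$. It follows that $Q_i\le2T_i^2/\rho$.
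4. No $i\in\mathcal H$ has $0\le W_{ii}<2T_i^2/\rho$. On $[0,0.1\rho^2]$, the variable $z=\rho W_{ii}$ has density $O(e^z/d)$ and satisfies $z\le0.32\rho\sqrt z$. Also $\Pr(T_i>\sqrt{z/2})\le Ce^{-0.7\rho\sqrt z}$. So the expected number of exceptions is at most $C\int_0^\infty e^{-0.38\rho\sqrt z}dz=o(1)$.

If $\rho_{\rm loc}\le\rho$, then every $W_{ii}\ge0$, and Lemma 4 applies.

*Laplacian noise.* For a vertex set $V$, let $T(V)$ be $\sum_{i\in V}|\xi_{ii}|$ plus the total weight $r$ of the edges meeting $V$. For fixed $\theta<1$ and $|V|\le5$, we have $\mathbb E[e^{\theta T(V)};V\text{ connected}]=O(d^{1-|V|})$. For triangles the bound improves to $O(d^{-3})$. So w.h.p. all such connected sets have $T(V)\le1.01L$, and all triangles have $T(V)\le0.01L$.

A *core* is either an edge with $r_{ij}>0.6L$, or a vertex on no such edge with $T(\{i\})>0.9L$. Two cores within distance two would give a connected set of at most five vertices with $T>1.2L$. No core lies in a triangle. Thus the union $\mathcal H$ of the cores satisfies the neighbor condition of Lemma 4, and $W_{\mathcal H\mathcal H}$ is block diagonal. Also $m_j\ge\rho-0.9L>0$.

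If $j\notin\mathcal H$ is adjacent to a vertex $i$ of a core $V$, then
$$m_j\ge\rho-T(V\cup\{j\})+T(V)\ge T(V)-0.02L.$$
For a vertex core, $m_j\ge0.88L$ and $r_{ij}\le0.6L$. For an edge core, $m_j\ge0.58L$ and $r_{ij}\le0.41L$. In both cases
$$r_{ij}^2/m_j\le q(r_{ij}),\qquad q(r)=\min\{3r/4,\ 2r^2/L\}.$$
By dominated convergence, $Q_i'=\sum_{j\ne i}q(r_{ij})$ satisfies $\mathbb Ee^{Q_i'}\to1$.

Now suppose $\rho_{\rm loc}\le\rho$. If a vertex core $i$ fails the test, then $-\xi_{ii}\le\rho<-\xi_{ii}+Q_i'$. This has probability at most $e^{-\rho}\mathbb E(e^{Q_i'}-1)=o(1/d)$.

For an edge core $ij$, omit $q(r_{ij})$ from $Q_i'$ and $Q_j'$, and put $a_i=Q_i'-\xi_{ii}$ and $a_j=Q_j'-\xi_{jj}$. Then $|a_i|+|a_j|\le0.41L$. Failure implies
$$r_{ij}>\sqrt{(\rho-a_i)(\rho-a_j)}\ge\rho-\tfrac12(a_i+a_j)-\psi,$$
where $\psi=\min\{|a_i-a_j|/4,\ (a_i-a_j)^2/L\}$. Hence $y-\zeta<|\xi_{ij}|\le y$, with $y=2\rho+\frac12(\xi_{ii}+\xi_{jj})$ and $\zeta=\frac12(Q_i'+Q_j')+\psi$. Both are independent of $\xi_{ij}$, so this event has probability at most
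$$e^{-2\rho}\,\mathbb E\big[e^{-(\xi_{ii}+\xi_{jj})/2}(e^\zeta-1)\big].$$
Here $\zeta\to0$ in probability. The integrand is at most $\exp\big(\frac34(|\xi_{ii}|+|\xi_{jj}|+Q_i'+Q_j')\big)$, whose moment of order $5/4$ is bounded. The probability is therefore $o(d^{-2})$, and a union bound finishes the proof. □

**Remark 1.** With the Laplacian calibration of [21] and $n\epsilon\le d$, Theorem 1 gives $\rho_c\ge(2-o_P(1))\log d$. The nonprivate solution is diagonal as soon as $\rho\ge1$. In this range, w.h.p. the mechanism has an output only at penalties for which the target graph is empty.

## 5. GLOBAL OBSTRUCTIONS

Once $s$ is polynomially large, a well-conditioned covariance absorbs any single entry of the noise. Existence is then decided collectively by the many entries that slightly exceed $\rho$. For $\Sigma\succ0$, define

$$K(\Sigma)=\sup_{Z\succ0}\ \frac{1}{2\operatorname{tr}(\Sigma Z^{-1})}\sum_{i,j=1}^d\frac1{\Sigma_{ii}Z_{jj}+\Sigma_{jj}Z_{ii}}. \tag{2}$$

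**Theorem 2** (Sharp threshold). Fix $c,C_0>0$. Let $\Sigma\succ0$ have condition number at most $C_0$, and let $\Sigma^{-1}$ have at most $d^{o(1)}$ nonzero entries per row. Suppose that $s=\operatorname{tr}\Sigma/(d\sigma)$ lies in $[d^c,d^{1/2-c}]$ and that $\|S-\Sigma\|_\infty=o_P(\sigma/\sqrt{\log d})$. Put $\Lambda=\sigma^2K(\Sigma)$. Then $\rho_c=\rho_c(S+N)$ satisfies

$$\begin{aligned}\rho_c/\sigma&=\log(2\Lambda)+o_P(1)&&\text{(Laplacian)},\\ (\rho_c/\sigma)^2&=2\log\Lambda-3\log\log\Lambda-\log\pi+o_P(1)&&\text{(Gaussian)}.\end{aligned}\tag{3}$$

The hypothesis on $S$ is automatic for samples from $\mathcal N(0,\Sigma)$ when $\operatorname{tr}\Sigma\le1$ and $n\sigma\ge1/2$. Both calibrations of [21] satisfy the last inequality for $\epsilon\le1$. Indeed, then $n\ge sd/2$, so $\|S-\Sigma\|_\infty=O_P(s\sigma\sqrt{L/n})=O_P(\sigma\sqrt{sL/d})$.

*Proof.* By scaling and Lemma 1(c), take $\sigma=1$ and $S=\Sigma=sB$. Then $\operatorname{tr}B=d$ and $C_0^{-1}I\preceq B\preceq C_0I$.

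**Step 1: the variational problem.** For $Y\succ0$ and $Z=Y^{-1}$, put
$$u_{ij}=\frac1{B_{ii}Z_{jj}+B_{jj}Z_{ii}},\qquad h(Y)=\frac1{2d}\sum_{i,j}u_{ij},\qquad \Phi(A)=\operatorname{diag}\Big(\frac1d\sum_ju_{ij}^2A_{jj}\Big)_{i\le d}.$$
Then $\Lambda=\kappa d/s^2$, where $\kappa=\sup_Yh(Y)/\langle B,Y\rangle$. Taking $Y=I$ and using Jensen's inequality gives $\kappa\ge1/4$. The bound $u_{ij}\le C_0/Z_{jj}\le C_0Y_{jj}$ gives $\kappa\le C_0^2$.

**Lemma 5.** Fix $\eta\in(0,1)$. There are $\mu\in[\kappa,\kappa+\eta]$ and $Y$ with $C^{-1}I\preceq Y\preceq CI$ such that
$$\langle B,Y\rangle=d,\qquad h(Y)=(\mu-\eta)d,\qquad \mu YBY=\Phi(B)+\eta Y. \tag{4}$$
For each fixed $\gamma>0$, there is a symmetric $Y'$ with $\|Y'-Y\|_2\le\gamma$ and $\|Y'\|_1\le d^{1+o(1)}$.

*Proof.* Each $u_{ij}$ has the form
$$1/\operatorname{tr}(PY^{-1})=\min\{\operatorname{tr}(V^TYV):\operatorname{tr}(P^{1/2}V)=1\}$$
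with $P\succeq0$. So $h$ is concave and homogeneous of degree one. Differentiation gives $\nabla h=Z\Phi(B)Z$.

Maximize $h(Y)+\eta\log\det Y$ subject to $\langle B,Y\rangle=d$. The maximizer satisfies $\nabla h+\eta Z=\mu B$ for some $\mu$. Pairing this with $Y$, and also multiplying it by $Y$ on both sides, gives (4). Hence $\mu\le\kappa+\eta$. For any $Y_1\succ0$, concavity gives $h(Y_1)\le\langle\nabla h,Y_1\rangle\le\mu\langle B,Y_1\rangle$, so $\mu\ge\kappa$.

We have $Z\preceq\mu B/\eta$. Also $\|\Phi(B)\|_2\le Cd^{-1}\sum_jY_{jj}^2\le C\|Y\|_2$. Thus (4) gives $\|Y\|_2^2\le C\|Y\|_2$, which proves the bounds on $Y$.

Solving the quadratic equation in (4) gives
$$Y=B^{-1/2}f\big(B^{1/2}\Phi(B)B^{1/2}\big)B^{-1/2},\qquad f(t)=\frac{\eta+\sqrt{\eta^2+4\mu t}}{2\mu}.$$
All the spectra involved lie in fixed compact intervals. So $Y$ is within $\gamma$ of a symmetric polynomial of bounded degree in $B^{-1}$ and the diagonal matrix $\Phi(B)$. Such a polynomial has $d^{o(1)}$ nonzero entries per row. □

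**Step 2: splitting the noise.** Let $v(\rho)=\mathbb E(|\xi_{12}|-\rho)_+^2$. For Laplacian noise, $v(\rho)=2e^{-\rho}$. For Gaussian noise, $v(\rho)\sim\sqrt{8/\pi}\,\rho^{-3}e^{-\rho^2/2}$. Define $\rho_0$ by $\Lambda v(\rho_0)=1$. Put $w=1$ in the Laplacian case and $w=1/\rho_0\asymp L^{-1/2}$ in the Gaussian case. Then (3) says that $\rho_c=\rho_0+o_P(w)$.

Fix $x\neq0$ and let $\rho=\rho_0+xw$, so that $\Lambda v(\rho)\to e^{-x}$. With $p=\Pr(|\xi_{12}|>\rho)$, we have $v(\rho)\sim2pw^2$. Given that it is positive, $(|\xi_{12}|-\rho)/w$ is stochastically smaller than an exponential of mean 2.

Write $\Xi=U+R+E_0$, where $U$ and $R$ have zero diagonal and, for $i\ne j$,
$$U_{ij}=\operatorname{sign}(\xi_{ij})\min\{|\xi_{ij}|,\rho\},\qquad R_{ij}=\operatorname{sign}(\xi_{ij})\min\{(|\xi_{ij}|-\rho)_+,\,wL^{1/4}\}.$$
W.h.p. $\|\Xi\|_\infty\le3L$. The off-diagonal entries of $E_0$ are symmetrically distributed with variance $O(v(\rho)e^{-L^{1/4}/2})$. After truncation at $3L$, Lemma 3(a) gives $\|E_0\|_2=o(s)$ w.h.p. Also $\mathbb ER_{12}^2\sim v(\rho)$, so $\alpha=d\,\mathbb ER_{12}^2/s^2$ satisfies
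$$\alpha\kappa\to e^{-x}.$$

Take $Y,Z,u$ from Lemma 5, with $\eta$ small in terms of $x$, and set $X=u\circ R/s$. Then $|X_{ij}|\le\beta:=CL^{1/4}/s$, and $\mathbb EX_{ij}^2=\alpha u_{ij}^2/d$ for $i\ne j$. Lemma 2 applies to $X$, and $\|\Psi(A)-\alpha\Phi(A)\|_2\le C\|A\|_F/d$.

**Step 3: nonexistence for $x<0$.** Let $D=Y'+\alpha\Phi(Z)+2\gamma I$. By Lemma 2(a), w.h.p. $D-X\succeq0$. Symmetrizing in $i,j$ shows that $\langle B,\Phi(Z)\rangle=h(Y)$. Hence w.h.p.
$$\begin{aligned}
\langle\Sigma,D\rangle&\le s\,(d+\alpha h(Y)+3\gamma d),\\
\langle\Xi,D\rangle+\rho\|D\|_1&\le(3L+\rho)\,d^{1+o(1)}=o(sd),\\
|\langle\Sigma,X\rangle|&=o(sd),\\
-\langle\Xi,X\rangle+\rho\|X\|_1&\le-\frac1s\sum_{i\ne j}u_{ij}R_{ij}^2=-2s\alpha h(Y)+o(sd).
\end{aligned}$$
The last two lines use Chebyshev's inequality, with variances $O((\operatorname{tr}\Sigma)^2/d)$ and $O(d\sqrt L)$. Adding the four lines gives
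$$\langle\Sigma+\Xi,D-X\rangle+\rho\|D-X\|_1\le sd\,\big(1-\alpha(\kappa-\eta)+3\gamma+o(1)\big).$$
This is negative for small $\eta$ and $\gamma$. By Lemma 1(b), w.h.p. $\rho_c>\rho$.

**Step 4: a positive semidefinite matrix for $x>0$.** Now $\alpha\mu$ is below 1 by a fixed margin. For a small constant $\tau>0$, put
$$M=Z+\mathrm i\tau B,\qquad H=M^{-1}+\Psi(M),\qquad G=(H-X)^{-1}.$$
We have $-\operatorname{Im}H=\tau(YBY-\alpha\Phi(B))+O(\tau^2)+o(1)$ in spectral norm. By (4), $\alpha\Phi(B)\preceq\alpha\mu YBY$. Hence $\operatorname{Im}H\preceq-\lambda I$ for a constant $\lambda>0$.

Therefore $\|G\|_2\le1/\lambda$ and $\operatorname{Im}G\succeq0$ for every real symmetric value of $X$. Since $G$ is complex symmetric, $\operatorname{Im}G$ is its entrywise imaginary part. The next lemma says that $G$ is linear in $X$, up to two errors that are small in different norms.

**Lemma 6.** $G=M+MXM+E_1+E_2$ with $E_1,E_2$ symmetric, $\|E_1\|_2=o(1)$ w.h.p., and $\|E_2\|_\infty\prec d^{-1/2}+\beta^2$.

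*Proof.* Let $\bar G=\mathbb EG$ and $\Gamma=\|G-\bar G\|_\infty+\beta$. For a pair $e=ij$, let $J_e=e_ie_j^T+e_je_i^T$. Fix indices $a,b$ and define
$$\mathcal T=\sum_e\big(X_eJ_e+X_e^2J_e\bar GJ_e\big),\qquad f=(G-\bar G\mathcal T\bar G)_{ab}.$$
Let $G^e$ and $f_e$ be the values of $G$ and $f$ when $X_e$ is set to zero. The resolvent identity gives $f-f_e=X_eA_1+X_e^2A_2+X_e^3A_3$, where
$$\begin{aligned}
A_1&=(G^eJ_eG^e-\bar GJ_e\bar G)_{ab},\\
A_2&=(G^eJ_eG^eJ_eG^e-\bar GJ_e\bar GJ_e\bar G)_{ab},\\
A_3&=(G^eJ_eG^eJ_eG^eJ_eG)_{ab}.
\end{aligned}$$
Neither $A_1$ nor $A_2$ depends on $X_e$.

Put $g_i=|G_{ai}|+|G_{bi}|+|\bar G_{ai}|+|\bar G_{bi}|$, so that $\sum_ig_i^2\le C$. From $G^e=G-X_eGJ_eG^e$, we get $\|G^e-\bar G\|_\infty\le C\Gamma$ and $|G^e_{ai}|+|G^e_{bi}|\le C(g_i+|X_e|g_j)$. Consequently
$$|A_1|\le C\min\{\Gamma,\ g_ig_j+|X_e|(g_i+g_j)\},\qquad |A_2|\le C\Gamma(g_i+g_j),$$
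and the supremum of $|A_3|$ over all values of $X_e$ is at most $C(g_i+g_j)$. Since $\mathbb EX_e^{2k}\le C\beta^{2k-2}/d$, we obtain
$$|f-f_e|\le C\beta\Gamma,\qquad \sum_e\mathbb E_e|f-f_e|^2\le\frac Cd\Big(1+\max_i\sum_jX_{ij}^2\Big)+C\beta^2\Gamma^2. \tag{5}$$
Lemma 3(a), applied to real and imaginary parts, gives
$$\max_i\sum_jX_{ij}^2\prec1,\qquad\|\bar GX\bar G\|_\infty\prec\beta,\qquad\|\mathcal T-\mathbb E\mathcal T-X\|_2\prec\beta. \tag{6}$$

Let $E_2=G-\bar G-\bar G(\mathcal T-\mathbb E\mathcal T)\bar G$, whose $(a,b)$ entry is $f-\mathbb Ef$. We apply Lemma 3(c) twice. With the trivial bound $\Gamma\le C$ in (5), it gives $\|E_2\|_\infty\prec\beta$. Then (6) gives $\Gamma\prec\beta$. With this improved bound in (5), it gives $\|E_2\|_\infty\prec d^{-1/2}+\beta^2$.

Finally, Lemma 2 gives $\|\bar G-M\|_2=o(1)$ and, w.h.p., $\|X\|_2=O(1)$. Together with (6), this bounds the remainder $E_1$. □

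We have $s\|E_2\|_\infty\prec d^{-c}$. Taking imaginary parts, w.h.p.
$$0\preceq\frac s\tau\operatorname{Im}G=\Sigma+F+E_1'+E_2',\qquad F=Z(u\circ R)B+B(u\circ R)Z, \tag{7}$$
with $\|E_1'\|_2=o(s)$ and $\|E_2'\|_\infty=o(w)$.

**Step 5: the cross terms.** The weights $u$ make $F$ reproduce $R$, but correlations also spread each entry of $R$ to other positions. We show that most of those positions have enough room below $\rho$.

**Lemma 7.** W.h.p. $F=R+F''+E_3$ with symmetric terms, $\|E_3\|_2=o(s)$, and $\|F''-U\|_\infty\le\rho+o(w)$.

*Proof.* For $a\ne b$, the coefficient of $R_{ab}$ in $F_{ab}$ is $1+2u_{ab}Z_{ab}B_{ab}$. The matrix $2u\circ Z\circ B\circ R$ has absolute row sums $O(L^{1/4})$, and $F_{aa}\prec1$ by Lemma 3(a). Put that matrix and the diagonal of $F$ into $E_3$. What remains of $F-R$ is a matrix $F'$ with zero diagonal and
$$F'_{ab}=\sum_{e\ne ab}\theta_{ab,e}R_e,\qquad\theta_{ab,ij}^2\le C(P_{ai}P_{bj}+P_{aj}P_{bi}).$$
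Here $P=Z\circ Z+B\circ B$ has bounded row sums. The linear map $R\mapsto F'$ is bounded in Frobenius norm.

Condition on all $|\xi_e|$, so that only independent signs remain. The conditional variance of $F'_{ab}$ is
$$\nu_{ab}=\sum_{e\ne ab}\theta_{ab,e}^2R_e^2\le Cw^2\sqrt L.$$
By Hoeffding's inequality, w.h.p. $|F'_{ab}|\le3\sqrt{\nu_{ab}L}\le\ell:=CwL^{3/4}$ for all $a,b$.

Let $\Omega$ be the graph of pairs with $|\xi_{ab}|>\rho-\ell$ and $\nu_{ab}>L^{-3}$. Write $F'=V+F''$, with $V$ supported on $\Omega$ and $F''$ supported off it. Off $\Omega$, either $|U_{ab}|\le\rho-\ell$ or $|F'_{ab}|\le3/L=o(w)$. This proves the bound on $F''-U$.

To bound $V$, we first bound the maximum degree $\Delta$ of $\Omega$. The variables $\omega_e=\mathbf 1\{|\xi_e|>\rho-\ell\}$ are independent, with mean $p'\le Cpe^{C\ell/w}\le s^2d^{-1+o(1)}$. The degree of $a$ in $\Omega$ is at most
$$L^4\sum_{b\ne a}\omega_{ab}\sum_{e\ne ab}\theta_{ab,e}^2\,\omega_e.$$
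The double sum satisfies the hypothesis of Lemma 3(b) and has mean $O(dp'^2)$. Hence $\Delta\prec1+s^4/d\le2s^2d^{-2c}$.

Conditionally, $V$ is a sum of fixed matrices multiplied by independent signs. By the Frobenius bound, every unit vector $y$ satisfies
$$\mathbb E\|Vy\|^2=\sum_a\mathbb E\Big(\sum_{b:\,ab\in\Omega}F'_{ab}y_b\Big)^2\le C\sqrt L\sum_a\sum_{b:\,ab\in\Omega}y_b^2\le C\sqrt L\,\Delta.$$
The same quantity bounds the squared norm of each summand. Lemma 3(a) now gives $\|V\|_2\prec sd^{-c}$, and we put $V$ into $E_3$. □

**Step 6: conclusion.** Fix $\gamma>0$. W.h.p. $\gamma\Sigma+E_0-E_1'-E_3\succeq0$. Adding this matrix to (7) gives
$$W=(1+\gamma)\Sigma+R+E_0+F''+E_2'\succeq0.$$
The difference between $W$ and $(1+\gamma)\Sigma+\Xi$ is $F''-U+E_2'$. So w.h.p.
$$\rho_c\big((1+\gamma)\Sigma+\Xi\big)\le\rho_0+(x+o(1))w.$$
Apply this to $\Sigma/(1+\gamma)$, for which $\rho_0$ is larger by $(2\log(1+\gamma)+o(1))w$. Since $x,\gamma>0$ are arbitrary, $\rho_c\le\rho_0+o_P(w)$. Step 3 gives the reverse inequality. □

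No dataset of the same trace does better than isotropic data.

**Theorem 3.** Let $d^c\le s\le d^{1/2-c}$. For every $S\succeq0$ with $\operatorname{tr}S\le sd\sigma$, the formulas (3) hold as lower bounds with $\Lambda=d/(4s^2)$. They are attained at $S=s\sigma I$.

*Proof.* For $B=I$, the maximizer in Lemma 5 is unique and invariant under signed permutations. So $Y=I$, and letting $\eta\to0$ gives $\kappa=1/4$. In Step 3, take $Y'=I$, so that $D$ is a multiple of $I$. The two estimates there that involve $\Sigma$ then use only its trace and positivity, so they hold for $S$. Attainment is Theorem 2. □

**Remark 2.** Suppose $\Sigma$ is invariant under a transitive group of permutations, as for a stationary model on a torus. By concavity, we may restrict (2) to invariant $Z$, which have constant diagonal. The Cauchy–Schwarz inequality then shows that $Z=\Sigma^{1/2}$ is optimal, and
$$K(\Sigma)=\frac{d^4}{4\,\operatorname{tr}\Sigma\,(\operatorname{tr}\Sigma^{1/2})^2}.$$
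Thus correlations raise the threshold, and they act through $\operatorname{tr}\Sigma^{1/2}$ and not through the smallest eigenvalue. Even for $\Sigma=s\sigma I$, the soft-thresholded matrix is not an optimal certificate. It needs $s\approx2\sqrt{dv}$, while the true boundary is $s\approx\frac12\sqrt{dv}$.

**Remark 3.** Consider Gaussian samples as described after Theorem 2, but with $s=d^{a+o(1)}$ for any real $a$. Put $\theta=\min\{1,(1-2a)_+\}$. Then
$$\rho_c/\sigma=(\sqrt{2\theta}+o_P(1))\sqrt{\log d}\ \ \text{(Gaussian)},\qquad\rho_c/\sigma=(\theta+o_P(1))\log d\ \ \text{(Laplacian)}.$$
For $a\le0$, combine Theorem 3 with $\rho_c\le\rho_c(N)$ and Theorem 1. For $a\ge1/2$, scale $S$ down and use Lemma 1(c). By comparison, $\|N\|_\infty/\sigma$ is asymptotic to $2\sqrt{\log d}$ and $2\log d$, respectively. We do not determine the finer behavior in the two transition windows $a=0$ and $a=1/2$, beyond what Theorem 1 covers.

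## 6. THE EXPERIMENTS REVISITED

We ran no simulations, but the simplest obstruction already gives a finite-sample statement. A solution requires $S_{ii}+N_{ii}+\rho>0$ for all $i$. The distribution function $\mathsf F$ of $\xi_{11}$ is log-concave, so
$$\Pr\big(\text{(1) has a solution}\big)\le\mathsf F\Big(\frac{\rho+\operatorname{tr}S/d}{\sigma}\Big)^d.$$

The synthetic experiments of [21] use $d=400$, $n\le600$, $\epsilon\le1.5$, $\delta=10^{-4}$ and $\rho=0.001$. Suppose the records were scaled into the unit ball, as the algorithm requires. Then the bound is below $0.767^{400}<10^{-46}$ for Gaussian noise, and below $0.502^{400}<10^{-119}$ for Laplacian noise. Under that scaling, the reported errors for these two mechanisms cannot plausibly be those of a minimizer of (1).

The failure can be prevented at no cost in privacy, because $\rho_c(S+N)$ is the value of a semidefinite program in the released matrix. Replacing $\rho$ by $\max\{\rho,(1+\gamma)\rho_c(S+N)\}$, for any $\gamma>0$, always produces an output. Theorems 1–3 say how much regularization this forces.

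## 7. REFERENCES

[1] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Inventiones Mathematicae*, vol. 234, 2023.

[2] O. Banerjee, L. El Ghaoui, and A. d'Aspremont, "Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data," *JMLR*, vol. 9, 2008.

[3] J. Banks, R. Kleinberg, and C. Moore, "The Lovász theta function for random regular graphs and community detection in the hard regime," *SIAM Journal on Computing*, vol. 48, 2019.

[4] J. Banks and L. Trevisan, "Vector colorings of random, Ramanujan, and large-girth irregular graphs," arXiv preprint, 2019.

[5] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geometric and Functional Analysis*, vol. 34, 2024.

[6] D. L. Burkholder, "Distribution function inequalities for martingales," *Annals of Probability*, vol. 1, 1973.

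[7] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet, "A direct formulation for sparse PCA using semidefinite programming," *SIAM Review*, vol. 49, 2007.

[8] A. Datta and H. Zou, "CoCoLasso for high-dimensional error-in-variables regression," *Annals of Statistics*, vol. 45, 2017.

[9] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *JMLR*, vol. 17, 2016.

[10] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[11] R. Fan, B. Jang, Y. Sun, and S. Zhou, "Precision matrix estimation with noisy and missing data," in *AISTATS*, 2019.

[12] S. Ganguly, E. Hiesmayr, and K. Nam, "Spectral large deviations of sparse random matrices," arXiv preprint, 2022.

[13] J. W. Helton, R. Rashidi Far, and R. Speicher, "Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints," *International Mathematics Research Notices*, 2007.

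[14] J. H. Kim and V. H. Vu, "Concentration of multivariate polynomials and its applications," *Combinatorica*, vol. 20, 2000.

[15] R. Krauthgamer, B. Nadler, and D. Vilenchik, "Do semidefinite relaxations solve sparse PCA up to the information limit?" *Annals of Statistics*, vol. 43, 2015.

[16] F. Lehner, "Computing norms of free operators with matrix coefficients," *American Journal of Mathematics*, vol. 121, 1999.

[17] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima," *JMLR*, vol. 16, 2015.

[18] A. Potechin and J. Xu, "Sharp Lovász-theta bounds on random graphs," arXiv:2609.30064, 2026.

[19] W. Su, X. Guo, and H. Zhang, "Differentially private precision matrix estimation," arXiv:1909.02750, 2019.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

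[21] D. Wang, M. Huai, and J. Xu, "Differentially private sparse inverse covariance estimation," in *IEEE GlobalSIP*, 2018.
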